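\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\Nf}{N_{\mathrm{fail}}}
\newcommand{\Ns}{N_{\mathrm{succ}}}
\newcommand{\TT}{\tilde{\mathcal{T}}}
\DeclareMathOperator*{\minimize}{minimize}

\title{Region-based Adaptation for $(L_0,L_1)$-smooth Problems:\\
Counting Failures by the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
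We give a simpler proof of the complexity guarantees of NGM-RA, the parameter-free gradient method of \citet{okazaki} for $(L_0,L_1)$-smooth optimization.
The main step is to bound the number of rejected updates, which the original proof does by estimating the measure of a changing planar region.
We observe that, after a rescaling, the parameter pairs tried at rejected updates lie in distinct cells of one fixed geometric grid, and we count the cells.
This recovers the convex and nonconvex guarantees with their explicit constants.
It also improves the factor $1/\xi$ in the failure bound to $\log(1/\xi)$, where $[\xi,1/\xi]$ is the range of ratios $L_0/L_1$ searched by the method, and it removes the smallness condition on $\xi$.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

This paper concerns the problem
\[
\minimize_{x\in\R^d} f(x)
\]
and the choice of the step size $\eta_k$ in gradient descent, $x^{k+1}=x^k-\eta_k\nabla f(x^k)$.
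The curvature of $f$ is allowed to grow with its gradient in the following sense.

\begin{definition}[$(L_0,L_1)$-smoothness \citep{zhang}]
A twice continuously differentiable $f:\R^d\to\R$ is called $(L_0,L_1)$-smooth, where $L_0,L_1\ge0$, when
\[
\|\nabla^2 f(x)\|\le L_0+L_1\|\nabla f(x)\|\qquad\text{for every }x\in\R^d.
\]
\end{definition}

A good step size for such a function is proportional to $1/(L_0+L_1\|\nabla f(x^k)\|)$, but the two constants are rarely available.
The normalized gradient method with region-based adaptation (NGM-RA) of \citet{okazaki} therefore keeps a region of candidate pairs and tries the pair that gives the longest step.
If the step fails a descent test, the region is cut by a half-plane.
If it passes, the region is relaxed by a factor $\tau\le1$.

Accepted steps can be analyzed as though $(L_0,L_1)$ were known, so the difficulty lies in counting the failures.
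With one unknown constant this is easy: each failure multiplies the estimate by at least a fixed factor, and one counts the available scales.
With two constants, a failure may raise one coordinate of the estimate and lower the other.
\citet{okazaki} deal with this by following the measure of the whole excluded region.
This leads to the following question.

\begin{quote}
\emph{Can the failures of NGM-RA be bounded just by counting scales, as in the scalar case?}
\end{quote}

They can.
Once the accumulated relaxation is divided out, every pair tried after a failure exceeds the failed pair by a fixed factor $\mu>1$ in at least one coordinate.
The other coordinate may have dropped, but this does not matter.
When coordinates are rounded down on a grid of ratio $\mu$, no two failures give the same rounded pair.

Section~\ref{sec-alg} recalls the algorithm.
Section~\ref{sec-theory} gives the counting argument in full and derives the complexity bounds, and Section~\ref{sec-conc} concludes.
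Appendix~\ref{sec-app} proves all the supporting statements.

\subsection{Our Contributions}

\begin{itemize}
\item We bound the number of failures by the pigeonhole principle (Theorem~\ref{thm-fail}).
The argument replaces the measure and the four geometric lemmas of the original proof.
\item The bound is stronger than Theorem~3.1 of \citet{okazaki}: it implies that theorem with its explicit constant (Corollary~\ref{cor-orig}), has a logarithmic prefactor, and holds for every $\xi\in(0,1)$.
Their total complexity bounds follow with the same improvements (Corollaries~\ref{cor-cvx} and~\ref{cor-ncvx}).
\end{itemize}

The new part is the failure count.
The algorithm and the validity of its cuts are due to \citet{okazaki}, and the analysis of accepted steps follows them and \citet{vankov}.
We reprove these parts so that nothing has to be imported from either paper.

\subsection{Related Work}

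Write $\Delta\defeq f(x^0)-\inf f$, and $R\defeq\|x^0-x^*\|$ when a minimizer $x^*$ exists.

\paragraph{Parameter-Free Methods with One Unknown Constant}
The auto-conditioned methods of \citet{lan} and \citet{yagishita} estimate a smoothness constant by the largest curvature seen so far.
Inequality~(10) of \citet{yagishita} counts their failures through the geometric growth of this estimate.
When an estimate is also lowered after each success, it is standard to bound the failures by a logarithmic term plus a multiple of the number of successes; see, for example, \citet{cartis}.
Our proof is a two-dimensional version of these arguments.

\paragraph{Methods for $(L_0,L_1)$-Smooth Problems}
With known constants, gradient descent needs $\mathcal{O}(L_0\Delta/\epsilon^2+L_1\Delta/\epsilon)$ iterations in the nonconvex case \citep{koloskova,vankov} and $\mathcal{O}(L_0R^2/\epsilon+L_1R\log(\Delta/\epsilon))$ in the convex case \citep{vankov}.
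The backtracking method of \citet{hubler} does not use the constants, but its bound contains the larger term $L_1^2\Delta^2/\epsilon^2$.

The closest work is \citet{okazaki}, who obtain both rates without the constants.
Theirs is the only earlier analysis of NGM-RA that we know of.
It equips the plane with the measure $\mathrm{d}l_0\,\mathrm{d}l_1/(l_0^2+l_1^2)$ and has four steps.
The first locates a clipped rectangle that a failure removes, and the second bounds its measure by an inscribed triangle and a minimization over directions.
The other two are polar integrals, for the measure restored by a success and for the total measure that can be removed.
Table~\ref{tbl} compares this analysis with ours.

\paragraph{Geometric Grids}
Keeping one point in each cell of a geometric grid is a familiar device in multiobjective optimization.
\citet{py} use it to bound the size of approximate Pareto sets, and \citet{laumanns} use it to bound the size of archives of solutions.
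We borrow the device and apply it to the rescaled trial pairs of NGM-RA.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Two analyses of NGM-RA, for fixed $\alpha,\beta$ and small $\xi$. The quantity $B$, defined in Equation~\ref{eq-B}, is the same in both rows.}\label{tbl}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Reference & Object followed & Range of $\xi$ & Failures\\
\midrule
\citet{okazaki} & measure of a region & $(0,1/\mu)$ & $\mathcal{O}(B/\xi)$\\
This paper & a pair of integers & $(0,1)$ & $\mathcal{O}(B\log(1/\xi))$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Assumptions and Notation}

Vectors carry the Euclidean norm and matrices the operator norm.
The first assumption is in force in every statement below.

\begin{assumption}\label{asm-basic}
The objective is twice continuously differentiable, it is $(L_0,L_1)$-smooth for at least one pair, and $f^*\defeq\inf f$ is finite.
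\end{assumption}

The second is used only where it is mentioned.

\begin{assumption}\label{asm-convex}
The objective is convex and has a minimizer $x^*$.
\end{assumption}

A point $x$ is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$, and $\epsilon$-optimal if $f(x)-f^*\le\epsilon$.

\section{Normalized Gradient Method with Region-based Adaptation}\label{sec-alg}

Algorithm~\ref{alg} is the method of \citet{okazaki}.
It uses the initial region
\[
O_{\xi,r_0}\defeq\bigl\{(l_0,l_1)\in\R^2 \bigm| l_0\ge\xi l_1,\ l_1\ge\xi l_0,\ l_0+l_1\ge\sqrt2\,r_0\bigr\}
\]
and the following functions of $s\ge0$, where $\Phi(0)=1$:
\[
\Phi(s)\defeq2\,\frac{e^s-1-s}{s^2}=\sum_{m\ge0}\frac{2s^m}{(m+2)!},
\qquad
\phi(s)\defeq s\,\Phi(s/\alpha).
\]
The series shows that $\Phi$ is increasing, that $\Phi(s)\le e^s$, and that $\phi$ is an increasing bijection of $[0,\infty)$.

\begin{algorithm}[ht]
\caption{NGM-RA \citep{okazaki}}\label{alg}
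\begin{algorithmic}[1]
\Require $x^0\in\R^d$, $r_0>0$, $0<\xi<1$, $2\le2\beta<\alpha$, $0<\tau\le1$
\State $E_0\gets O_{\xi,r_0}$
\For{$k=0,1,2,\dots$}
  \State $g_k\gets\|\nabla f(x^k)\|$; stop if $g_k=0$
  \State $\gamma_k\gets\min_{(l_0,l_1)\in E_k}(l_0+l_1g_k)$
  \State $v^k\gets-\nabla f(x^k)/(\alpha\gamma_k)$
  \State $M_k\gets2\bigl[f(x^k+v^k)-f(x^k)-\nabla f(x^k)^Tv^k\bigr]/\|v^k\|^2$
  \If{$M_k>2\beta\gamma_k$} \Comment{failure}
    \State $s_k\gets\phi^{-1}(M_k/\gamma_k)$
    \State $E_{k+1}\gets E_k\cap\{(l_0,l_1)\mid l_0+l_1g_k\ge s_k\gamma_k\}$, \quad $x^{k+1}\gets x^k$
  \Else \Comment{success}
    \State $E_{k+1}\gets O_{\xi,r_0}\cap\tau E_k$, \quad $x^{k+1}\gets x^k+v^k$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Put $\mu\defeq\phi^{-1}(2\beta)$.
Since $\phi(1)\le e^{1/2}<2\beta$, and $\phi(s_k)>2\beta$ at a failure, we have
\begin{equation}\label{eq-mu}
s_k>\mu>1\qquad\text{at every failure }k.
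\end{equation}
The original statement of the algorithm also asks for $\beta<\frac1{2\xi}\Phi(\frac1{\alpha\xi})$, which is equivalent to $\xi<1/\mu$.
We use this condition only to compare our bounds with the original ones.

The inequalities defining $O_{\xi,r_0}$ give $(1+\xi)l_i\ge\xi(l_0+l_1)\ge\sqrt2\,\xi r_0$ for $i=0,1$.
Thus every point of $O_{\xi,r_0}$, and hence of every $E_k$, satisfies
\begin{equation}\label{eq-O}
l_0,\,l_1\ge\rho\defeq\frac{\sqrt2\,\xi r_0}{1+\xi},
\qquad
\xi\le\frac{l_0}{l_1}\le\frac1\xi.
\end{equation}

\section{Theoretical Analysis}\label{sec-theory}

We first bound the failures in terms of the successes (Theorem~\ref{thm-fail}).
We then bound the successes for convex and nonconvex objectives (Theorems~\ref{thm-cvx} and~\ref{thm-ncvx}) and add the two counts.

\subsection{Preliminaries}\label{sec-prep}

Let $\TT$ be the set of pairs in $O_{\xi,r_0}$ for which $f$ is $(L_0,L_1)$-smooth.
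It contains $(c,c)$ for all large $c$.
In what follows $(L_0,L_1)$ is any element of $\TT$, so each bound may be minimized over $\TT$.
We also write
\[
\Delta_k\defeq f(x^k)-f^*,\qquad K\defeq\frac{\alpha^2}{\alpha-\beta}.
\]
The next three lemmas are known, and their short proofs are in Appendix~\ref{app-prep}.

\begin{lemma}[Curvature bound; {\citealp[Lemma~2.5]{vankov}}]\label{lem-curv}
For all $x,v\in\R^d$,
\[
f(x+v)-f(x)-\nabla f(x)^Tv\le\tfrac12\bigl(L_0+L_1\|\nabla f(x)\|\bigr)\,\Phi(L_1\|v\|)\,\|v\|^2.
\]
\end{lemma}

\begin{lemma}[Valid pairs are never cut; {\citealp[Lemma~3.2]{okazaki}}]\label{lem-valid}
Every $E_k$ contains $\TT$.
In particular, the minimum defining $\gamma_k$ is attained, and $0<\gamma_k\le L_0+L_1g_k$.
\end{lemma}

\begin{lemma}[Descent; {\citealp[Lemma~3.3]{okazaki}}]\label{lem-descent}
If iteration $k$ is a success, then
\[
\Delta_k-\Delta_{k+1}\ge\frac{g_k^2}{K\gamma_k},
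\qquad\text{and hence}\qquad
1\le K\Bigl(\frac{L_0}{g_k^2}+\frac{L_1}{g_k}\Bigr)(\Delta_k-\Delta_{k+1}).
\]
\end{lemma}

\subsection{Upper Bound on the Number of Failures}\label{sec-fail}

Among the iterations $0,\dots,k-1$, let $\Ns^{(k)}$ count the successes and $\Nf^{(k)}$ the failures.
For $n\ge0$ define
\begin{equation}\label{eq-B}
B(n)\defeq\log\left(\frac1{r_0}\sqrt{\Bigl(\frac1{\xi^2}+1\Bigr)(L_0^2+L_1^2)}\right)+n\log\frac1\tau.
\end{equation}

\begin{theorem}[Number of failures]\label{thm-fail}
For every $k$,
\[
\Nf^{(k)}\le\Bigl(2\Bigl\lceil\log_\mu\frac1\xi\Bigr\rceil+1\Bigr)\Bigl(1+\frac{B(\Ns^{(k)})}{\log\mu}\Bigr).
\]
\end{theorem}

\begin{proof}
Write $n_j\defeq\Ns^{(j)}$.
For each failure $j<k$, choose $l^j\in E_j$ attaining $\gamma_j$, set $z^j\defeq\tau^{-n_j}l^j$, and give $j$ the label
\[
(a_j,b_j)\defeq\bigl(\lfloor\log_\mu(z^j_0/\rho)\rfloor,\ \lfloor\log_\mu(z^j_1/\rho)\rfloor\bigr)\in\mathbb{Z}^2.
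\]

\emph{The labels are distinct.}
The sets $\tau^{-n_j}E_j$ decrease with $j$, because $E_{j+1}\subset\tau E_j$ at a success and $E_{j+1}\subset E_j$ at a failure.
If $i<j$ are failures, it follows that $z^j\in\tau^{-n_{i+1}}E_{i+1}=\tau^{-n_i}E_{i+1}$.
The cut made at iteration $i$ and Equation~\ref{eq-mu} then give
\[
z^j_0+g_iz^j_1\ \ge\ \tau^{-n_i}s_i\gamma_i\ >\ \mu\,(z^i_0+g_iz^i_1).
\]
Hence $z^j_0>\mu z^i_0$ or $z^j_1>\mu z^i_1$, and so $a_j>a_i$ or $b_j>b_i$.

\emph{There are few labels.}
Lemma~\ref{lem-valid} gives $l^j_0+l^j_1g_j\le L_0+L_1g_j$, so $l^j_0\le L_0$ or $l^j_1\le L_1$.
By Equation~\ref{eq-O} and $1+\xi\le\sqrt{2(1+\xi^2)}$,
\[
\rho\le\min\{z^j_0,z^j_1\}\le\tau^{-n_k}\max\{L_0,L_1\}\le\rho\,e^{B(n_k)},
\qquad
\xi\le\frac{z^j_0}{z^j_1}\le\frac1\xi.
\]
Taking logarithms and rounding, we obtain
\[
0\le\min\{a_j,b_j\}\le\frac{B(n_k)}{\log\mu},
\qquad
|a_j-b_j|\le\Bigl\lceil\log_\mu\frac1\xi\Bigr\rceil.
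\]
An integer pair $(a,b)$ is determined by $\min\{a,b\}$ and $a-b$, so the number of labels is at most the stated product.
\end{proof}

The original bound is a consequence of this one.
Appendix~\ref{app-fail} compares the two expressions; the comparison plays no part in proving convergence.

\begin{corollary}[{\citealp[Theorem~3.1]{okazaki}}]\label{cor-orig}
If $\xi<1/\mu$, then
\[
\Nf^{(k)}\le\frac{\pi(1+\xi^2)\mu^2}{\xi(\mu-1)^2}\,B(\Ns^{(k)}).
\]
\end{corollary}

For the values $\alpha=3$, $\beta=1$, $\xi=10^{-2}$ suggested by \citet{okazaki}, one has $\mu\approx1.65$.
Corollary~\ref{cor-orig} then allows about $2000B$ failures, while Theorem~\ref{thm-fail} allows at most $21+42B$.

Since $k=\Ns^{(k)}+\Nf^{(k)}$, Theorem~\ref{thm-fail} can be restated as
\begin{equation}\label{eq-T}
k\le T(\Ns^{(k)}),
\qquad
T(n)\defeq n+\Bigl(2\Bigl\lceil\log_\mu\frac1\xi\Bigr\rceil+1\Bigr)\Bigl(1+\frac{B(n)}{\log\mu}\Bigr).
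\end{equation}
The function $T$ is affine and increasing.
For fixed $\alpha,\beta$ and all $\xi<1/\mu$, it satisfies
\begin{equation}\label{eq-TO}
T(n)\in\mathcal{O}\left(n+\log\frac1\xi\left[\log\frac{\sqrt{L_0^2+L_1^2}}{r_0\xi}+n\log\frac1\tau\right]\right).
\end{equation}
When $\tau=1$, the overhead $T(n)-n$ does not depend on $n$.

\subsection{Iteration Complexity for Convex Problems}\label{sec-cvx}

For convex objectives the successes are counted by the argument of \citet[Theorem~3.2]{vankov}, which we give in Appendix~\ref{app-cvx}.
We take $\epsilon\le\Delta$, since otherwise $x^0$ is already $\epsilon$-optimal.

\begin{theorem}[Number of successes, convex case; {\citealp[Theorem~3.2]{okazaki}}]\label{thm-cvx}
Let Assumption~\ref{asm-convex} hold and let $0<\epsilon\le\Delta$.
If none of $x^0,\dots,x^{k-1}$ is $\epsilon$-optimal, then
\[
\Ns^{(k)}\le n_{\mathrm{opt}}\defeq1+K\Bigl(\frac{L_0R^2}{\epsilon}+L_1R\log\frac\Delta\epsilon\Bigr)
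\le1+2K\Bigl(\frac{L_0R^2}{\epsilon}+L_1^2R^2\Bigr).
\]
\end{theorem}

\begin{corollary}[Total number of iterations, convex case]\label{cor-cvx}
Under Assumption~\ref{asm-convex} and for $0<\epsilon\le\Delta$, Algorithm~\ref{alg} reaches an $\epsilon$-optimal point within $T(n_{\mathrm{opt}})$ iterations.
\end{corollary}

\begin{proof}
The algorithm stops only at a minimizer.
By Equation~\ref{eq-T}, every $k$ as in Theorem~\ref{thm-cvx} satisfies $k\le T(n_{\mathrm{opt}})$.
So there is a first $\epsilon$-optimal iterate, and its index is such a $k$.
\end{proof}

\subsection{Iteration Complexity for Nonconvex Problems}

Without convexity, the descent inequality alone bounds the successes.

\begin{theorem}[Number of successes, nonconvex case; {\citealp[Theorem~3.3]{okazaki}}]\label{thm-ncvx}
Let $\epsilon>0$. If none of $x^0,\dots,x^{k-1}$ is $\epsilon$-stationary, then
\[
\Ns^{(k)}\le n_{\mathrm{sta}}\defeq K\Bigl(\frac{L_0}{\epsilon^2}+\frac{L_1}{\epsilon}\Bigr)\Delta.
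\]
\end{theorem}

\begin{proof}
At each success $j<k$, Lemma~\ref{lem-descent} gives $1\le K(L_0/\epsilon^2+L_1/\epsilon)(\Delta_j-\Delta_{j+1})$.
Failures leave $\Delta_j$ unchanged, so these differences sum to $\Delta-\Delta_k\le\Delta$.
\end{proof}

Applying Equation~\ref{eq-T} as in the convex case gives the total count.

\begin{corollary}[Total number of iterations, nonconvex case]\label{cor-ncvx}
For every $\epsilon>0$, Algorithm~\ref{alg} reaches an $\epsilon$-stationary point within $T(n_{\mathrm{sta}})$ iterations.
\end{corollary}

By Equation~\ref{eq-TO}, Corollaries~\ref{cor-cvx} and~\ref{cor-ncvx} give the two total complexity bounds of \citet[Corollaries~3.1 and~3.2]{okazaki}, with $\log(1/\xi)$ in place of the factor $1/\xi$ in the cost of the failures.

\section{Conclusion and Future Work}\label{sec-conc}

After rescaling, NGM-RA never fails twice in the same cell of a geometric grid.
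Together with the usual descent analysis, this fact gives its convex and nonconvex guarantees.
It also shows that widening the range of ratios $L_0/L_1$ costs only logarithmic factors in the failure bound.

We have not determined whether the remaining factor $\log(1/\xi)$ is necessary.
The proof that labels are distinct uses only that the cuts have nonnegative coefficients, and not that they lie in a plane.
It may therefore be useful for methods that estimate three or more coupled constants.

\appendix

\section{Missing Proofs}\label{sec-app}

\subsection{Proofs for Subsection~\ref{sec-prep}}\label{app-prep}

\begin{proof}[Proof of Lemma~\ref{lem-curv}]
We may assume $v\ne0$, and $L_1>0$ by Equation~\ref{eq-O}.
Put $c\defeq L_0+L_1\|\nabla f(x)\|$, $s\defeq L_1\|v\|$, and
\[
h(t)\defeq c+L_1\|\nabla f(x+tv)-\nabla f(x)\|.
\]
Smoothness and the triangle inequality give $\|\nabla^2f(x+tv)\|\le h(t)$, so $h(t)\le c+s\int_0^th(r)\,\mathrm{d}r$.
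By Gr\"onwall's inequality, $h(t)\le ce^{st}$.
Therefore
\[
f(x+v)-f(x)-\nabla f(x)^Tv
\le\frac{\|v\|}{L_1}\int_0^1\bigl(h(t)-c\bigr)\,\mathrm{d}t
\le\frac{c\|v\|^2}{s}\int_0^1(e^{st}-1)\,\mathrm{d}t
=\frac c2\,\Phi(s)\|v\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-valid}]
By definition $\TT\subset E_0$. Suppose that $\TT\subset E_k$.
Then $E_k$ is a nonempty polyhedron on which $l_0+l_1g_k\ge\rho$, so $\gamma_k$ is attained and $0<\gamma_k\le L_0+L_1g_k$.

Since $\tau^{-1}\TT\subset\TT\subset E_k$, a success gives $\TT\subset O_{\xi,r_0}\cap\tau E_k=E_{k+1}$.
At a failure, take any $(L_0,L_1)\in\TT$ and put $p\defeq(L_0+L_1g_k)/\gamma_k$.
Then $L_1\|v^k\|\le p/\alpha$, so Lemma~\ref{lem-curv} gives
\[
\phi(s_k)=M_k/\gamma_k\le p\,\Phi(p/\alpha)=\phi(p).
\]
Thus $s_k\le p$, which says that $(L_0,L_1)$ survives the cut.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-descent}]
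At a success $M_k\le2\beta\gamma_k$, so
\[
\Delta_k-\Delta_{k+1}
=\frac{g_k^2}{\alpha\gamma_k}-\frac{M_kg_k^2}{2\alpha^2\gamma_k^2}
\ge\frac{(\alpha-\beta)g_k^2}{\alpha^2\gamma_k}
=\frac{g_k^2}{K\gamma_k}.
\]
The second inequality follows from $\gamma_k\le L_0+L_1g_k$.
\end{proof}

\subsection{Proofs for Subsection~\ref{sec-fail}}\label{app-fail}

\begin{proof}[Proof of Corollary~\ref{cor-orig}]
Put $B\defeq B(\Ns^{(k)})$, $t\defeq\log(1/\xi)$, $\lambda\defeq\log\mu$, and $q\defeq1-1/\mu$.
From $\xi<1/\mu$ and $\sqrt{L_0^2+L_1^2}\ge(L_0+L_1)/\sqrt2\ge r_0$ we get $0<q\le\lambda<t\le B$.
In particular $2t/\lambda+3\le5B/\lambda$, so Theorem~\ref{thm-fail} yields
\[
\Nf^{(k)}\le\Bigl(\frac{2t}\lambda+3\Bigr)\Bigl(1+\frac B\lambda\Bigr)
\le\Bigl(\frac{2t}{\lambda^2}+\frac8\lambda\Bigr)B
\le\frac{2t+8q}{q^2}\,B.
\]
Here $1/q^2=\mu^2/(\mu-1)^2$.
Finally, $t\le1/\xi-1$, $q\le1-\xi$, and $6\le1/\xi+9\xi$ give
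\[
2t+8q\le\frac2\xi+6-8\xi\le\frac3\xi+\xi\le\frac{\pi(1+\xi^2)}{\xi}.\qedhere
\]
\end{proof}

\subsection{Proofs for Subsection~\ref{sec-cvx}}\label{app-cvx}

\begin{proof}[Proof of Theorem~\ref{thm-cvx}]
Let $j$ be a success and put $\eta_j\defeq1/(\alpha\gamma_j)$.
Convexity, Lemma~\ref{lem-descent}, and $\alpha>2\beta$ give
\[
\nabla f(x^j)^T(x^j-x^*)\ge\Delta_j\ge\Delta_j-\Delta_{j+1}\ge\Bigl(1-\frac\beta\alpha\Bigr)\eta_jg_j^2\ge\frac{\eta_jg_j^2}2.
\]
Consequently,
\[
\|x^{j+1}-x^*\|^2-\|x^j-x^*\|^2=\eta_j\bigl(\eta_jg_j^2-2\nabla f(x^j)^T(x^j-x^*)\bigr)\le0.
\]
Failures do not move the iterate, so $\|x^j-x^*\|\le R$ and $\Delta_j\le g_jR$ for all $j$.

The bound on $\Ns^{(k)}$ is trivial for $k=0$, so let $k\ge1$.
At a success $j<k-1$ we have $g_j\ge t/R>0$ for all $t\in[\Delta_{j+1},\Delta_j]$, and Lemma~\ref{lem-descent} gives
\[
1\le K\int_{\Delta_{j+1}}^{\Delta_j}\Bigl(\frac{L_0R^2}{t^2}+\frac{L_1R}{t}\Bigr)\mathrm{d}t.
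\]
These intervals have disjoint interiors and lie in $[\epsilon,\Delta]$.
Summing, and adding one for iteration $k-1$, we obtain $\Ns^{(k)}\le n_{\mathrm{opt}}$.

For the last inequality of the theorem, put $u\defeq L_0R^2/\epsilon$ and $w\defeq L_1R$.
Lemma~\ref{lem-curv} at $x^*$ gives $\Delta/\epsilon\le ue^w$.
Since $\log u\le2\sqrt u$,
\[
u+w\log(\Delta/\epsilon)\le u+w^2+2w\sqrt u\le2(u+w^2).\qedhere
\]
\end{proof}

\end{document}
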